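# A SHORT ANALYSIS OF STOCHASTIC ENUMERATION ON SUPERCRITICAL RANDOM TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Enumeration (SE) estimates the size of a tree by following a bounded random sample of nodes from one level to the next. Vaisman and Kroese proved that SE is a *fully polynomial randomized approximation scheme* (FPRAS) for almost all trees of height at most $h$ generated by a branching process. Their result requires a mean number of children bounded away from one from above, degrees at most polynomial in $h$, and trees that are rarely much smaller than expected. We give a short, self-contained proof of this theorem and of the variance bound behind it. The proof rests on a one-step inequality for a quadratic function of the state of the algorithm. It needs neither a recursive variance formula nor an exponential tail bound. For a fixed supercritical offspring distribution with bounded support, it shows that a budget linear in $h$ suffices. The same inequality also removes the assumption on the size of the tree.

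**Key words.** Randomized algorithms, Stochastic Enumeration, branching processes.

**AMS subject classifications.** 68W20, 68W40, 60J80.

## 1. Introduction

A backtrack tree is often too large to traverse, although the children of any given node are easy to list. One would then like to estimate its number of nodes from a small random part of it.

Knuth [7] obtained an unbiased estimator from the degrees met along one random path. Its relative variance can be exponential in the height. Purdom [8] proposed to reduce the variance by partial backtracking, and Chen [4] by stratification. Rubinstein's *Stochastic Enumeration* (SE) method [11] keeps up to $B$ nodes at each level, where $B$ is called the budget, and draws the next sample from their pooled children. Later work has added importance sampling to SE [6], applied it to model checking [2], and placed it in a wider family of estimators for acyclic digraphs [10].

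Vaisman and Kroese [12] analyzed SE on trees generated by a supercritical branching process. Their main result [12, Theorem 4.10] says that, under conditions recalled in Section 4.1, SE is an FPRAS for almost all such trees. The work lies in a bound on the expected variance [12, Theorem 4.5]. They derive a recursive variance formula on a tree whose nodes are sets of nodes, and average it over the random input. They then split according to whether the sample falls below the budget, control that event by Hoeffding's inequality, and solve the resulting recursions. We know of no other proof.

In this article we avoid tracking the sample size. Let $W_m$ be the weight of a sampled node at level $m$, and let $Z_m$ be the estimate of the size of that level. The weight changes only when nodes are discarded, and at that moment the sample is full. Hence
$$W_{m+1}\le W_m+Z_{m+1}/B$$
on every run. If the offspring distribution has mean $\mu>1$ and variance $\sigma^2$, and $s=\sigma^2/(\mu^2-\mu)$, it follows in two lines that the expectation of
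$$Z_m^2+sZ_mW_m$$
grows by a factor of at most $\mu^2(1+s/B)$ per level. This gives both theorems of [12], for the budget prescribed there and with a smaller variance bound.

The other ingredients are known. Unbiasedness comes from inverse probability weighting [5], applied node by node as in [10]. The constant $s$ comes from the classical second moment of a branching process [1]. The passage from an expected variance to almost all inputs is that of [12], which follows Rasmussen [9]. Second moment bounds of the shape $(1+\mathrm{const}/B)^h$ are familiar for particle methods with a fixed population [3], and Vatsa and Eiers [13] recently proved one for counting the words of a grammar. Our proofs do not invoke any result of these papers.

Section 2 describes the algorithm, and Section 3 gives two facts that hold on every tree. Section 4 proves the variance bound and the FPRAS theorem, and then removes the assumption on the tree size. Section 5 concludes. The appendix checks that the budget of [12] meets our hypothesis.

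## 2. Estimating the size of a tree

Let $T$ be a finite tree with root $v_0$ and height at most $h\ge1$. Write $R_m$ for the number of nodes at level $m$, so that the number of nodes of $T$ is $|T|=R_0+\dots+R_h$. For a set $\mathbf X$ of nodes, $S(\mathbf X)$ denotes the set of all their children.

**Algorithm 2.1: Stochastic Enumeration for the number of nodes**

**Input:** A tree $T$ of height at most $h$ and an integer budget $B\ge1$.

**Output:** An estimator $C_{\rm SE}$ of $|T|$.

1. **(Start):** Set $\mathbf X_0=\{v_0\}$ and $W_0=1$. Perform Steps 2 and 3 for $m=0,\dots,h-1$.
2. **(Sample):** Choose $\mathbf X_{m+1}$ uniformly among the subsets of $S(\mathbf X_m)$ of size $\min\{B,|S(\mathbf X_m)|\}$.
3. **(Reweight):** Set $W_{m+1}=W_m|S(\mathbf X_m)|/|\mathbf X_{m+1}|$, reading $0/0$ as $1$.
4. **(Sum):** Return $C_{\rm SE}=Z_0+\dots+Z_h$, where $Z_m=W_m|\mathbf X_m|$.

By Step 3,
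$$Z_{m+1}=W_m|S(\mathbf X_m)|. \tag{2.1}$$
Thus $Z_m=\prod_{j<m}|S(\mathbf X_j)|/|\mathbf X_j|$ until the sample becomes empty, and $Z_m=0$ afterwards. So this is Algorithm 2.2 of [12] with unit costs. For $B=1$ it is Knuth's estimator.

**REMARK 2.1 (Budgets read from the tree).** In [12, Theorem 4.5] the budget depends on $T$: it is the size of the first level that reaches a given threshold. To cover this choice, we let Step 2 use, in place of $B$, any integer $B_{m+1}\ge B$ determined by levels $0,\dots,m+1$ of $T$. We call this *SE with budget at least $B$*. The rule of [12] with threshold $B$ is of this kind. Indeed, the levels before the threshold is reached are kept whole, so one may use the budget $B$ there and switch on reaching it. If it is never reached, the whole tree is kept.

## 3. Analysis

In this section $T$ is fixed, and SE is run with budget at least $B$.

**LEMMA 3.1 (Unbiased estimator).** *We have $\mathbb E(Z_m)=R_m$ for $0\le m\le h$, and hence $\mathbb E(C_{\rm SE})=|T|$.*

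*Proof.* Let $v$ be a node at level $m+1$ with parent $u$. If $u\in\mathbf X_m$, Step 2 selects $v$ with probability $|\mathbf X_{m+1}|/|S(\mathbf X_m)|$, and Step 3 divides the weight by this probability. Therefore
$$\mathbb E\big(W_{m+1}\mathbf 1\{v\in\mathbf X_{m+1}\}\big)=\mathbb E\big(W_m\mathbf 1\{u\in\mathbf X_m\}\big).$$
By induction from the root, these expectations all equal $1$. Sum over the nodes of a level. $\square$

**LEMMA 3.2 (Growth of the weight).** *On every run, $1\le W_{m+1}\le W_m+Z_{m+1}/B$ for $0\le m<h$.*

*Proof.* The weights start at $1$ and never decrease. If Step 2 discards nothing, then $W_{m+1}=W_m$. Otherwise $|\mathbf X_{m+1}|\ge B$, so $W_{m+1}\le Z_{m+1}/B$. $\square$

## 4. Random trees

**DEFINITION 4.1 (Random tree model).** *Let $\mathbf p=(p_0,\dots,p_k)$ be a probability vector with mean $\mu>1$ and variance $\sigma^2$. In a random tree from $\mathcal F^h_{\mathbf p}$, each node at a level less than $h$ independently has $j$ children with probability $p_j$. Nodes at level $h$ have no children. Put*
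$$\nu_h=\sum_{m=0}^h\mu^m,\qquad s=\frac{\sigma^2}{\mu(\mu-1)}.$$

From now on, expectations are taken over both the tree and the algorithm, and $\|Y\|=\sqrt{\mathbb E(Y^2)}$. We have $\mathbb E(R_m)=\mu^m$ and $\mathbb E|T|=\nu_h$. The constant $s$ is chosen so that
$$\sigma^2+s\mu=s\mu^2. \tag{4.1}$$
In particular, for $m<h$,
$$\mathbb E(R_{m+1}^2+sR_{m+1}\mid R_m)=\mu^2R_m^2+(\sigma^2+s\mu)R_m=\mu^2(R_m^2+sR_m),$$
which gives the classical formula
$$\mathbb E(R_m^2)=(1+s)\mu^{2m}-s\mu^m. \tag{4.2}$$

**THEOREM 4.2 (Expected variance of SE).** *Let $T$ be drawn from $\mathcal F^h_{\mathbf p}$, where $\mu>1$. For SE with budget at least $B$,*
$$\mathbb E\big(\operatorname{Var}(C_{\rm SE}\mid T)\big)\le(1+s)\left[\left(1+\frac sB\right)^h-1\right]\nu_h^2. \tag{4.3}$$
*If moreover $B\ge hs$, then*
$$\mathbb E\big(\operatorname{Var}(C_{\rm SE}\mid T)\big)\le ehs\,\nu_h^2\le he\mu^{2h}\frac{\sigma^2\mu}{(\mu-1)^3}. \tag{4.4}$$

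The budget of [12] satisfies $B\ge hs$, by Lemma A.1. Hence (4.4) implies [12, Theorem 4.5], where the bound is $B^2he\mu^{2h}\big(\sigma^2\mu/(\mu-1)^3+1\big)$.

The proof repeats the calculation that led to (4.2), with $Z_m$ in place of $R_m$. Sampling costs at most a factor $1+s/B$ per level. Let $\mathcal G_m$ be the $\sigma$-field generated by the tree down to level $m$ and by $\mathbf X_0,\dots,\mathbf X_m$.

**LEMMA 4.3 (One-step inequality).** *In the setting of Theorem 4.2, let $\Phi_m=Z_m^2+sZ_mW_m$. Then, for $0\le m<h$,*
$$\mathbb E(\Phi_{m+1}\mid\mathcal G_m)\le\left(1+\frac sB\right)\mu^2\,\Phi_m.$$

*Proof.* By Lemma 3.2,
$$\Phi_{m+1}\le Z_{m+1}^2+sZ_{m+1}\left(W_m+\frac{Z_{m+1}}B\right)\le\left(1+\frac sB\right)\big(Z_{m+1}^2+sZ_{m+1}W_m\big).$$
The samples $\mathbf X_0,\dots,\mathbf X_m$ are chosen without looking beyond level $m$. Given $\mathcal G_m$, the number $|S(\mathbf X_m)|$ is therefore a sum of $|\mathbf X_m|$ independent variables with law $\mathbf p$. By (2.1), $Z_{m+1}$ has conditional mean $\mu Z_m$ and conditional variance $\sigma^2W_m^2|\mathbf X_m|=\sigma^2Z_mW_m$. Using (4.1), we obtain
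$$\mathbb E\big(Z_{m+1}^2+sZ_{m+1}W_m\mid\mathcal G_m\big)=\mu^2Z_m^2+(\sigma^2+s\mu)Z_mW_m=\mu^2\Phi_m.\qquad\square$$

*Proof of Theorem 4.2.* Put $q=1+s/B$. We have $\Phi_0=1+s$ and $\mathbb E(Z_mW_m)\ge\mathbb E(Z_m)=\mu^m$, so Lemma 4.3 gives
$$\mathbb E(Z_m^2)\le(1+s)q^m\mu^{2m}-s\mu^m.$$
By Lemma 3.1, $\mathbb E(Z_m\mid T)=R_m$. Subtracting (4.2) thus yields
$$\|Z_m-R_m\|^2=\mathbb E(Z_m^2)-\mathbb E(R_m^2)\le(1+s)(q^h-1)\mu^{2m}.$$
The triangle inequality now proves (4.3):
$$\mathbb E\big(\operatorname{Var}(C_{\rm SE}\mid T)\big)=\Big\|\sum_{m=0}^h(Z_m-R_m)\Big\|^2\le(1+s)(q^h-1)\nu_h^2.$$
For (4.4), note that $q^h-1\le(hs/B)q^{h-1}$ and $(1+s)/B\le q$. Hence $(1+s)(q^h-1)\le hsq^h$, which is at most $ehs$ when $B\ge hs$. Finally, $\nu_h\le\mu^{h+1}/(\mu-1)$. $\square$

**REMARK 4.1 (Comparison with Knuth's estimator).** Let $C$ be the output for the constant budget $1$. In this case $Z_mW_m=Z_m^2$, so the conditional moments above give $\mathbb E(C^2)\ge\mathbb E(Z_h^2)=(\mu^2+\sigma^2)^h$. By (4.2) and the triangle inequality, $\mathbb E(|T|^2)\le(1+s)\nu_h^2$. Therefore
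$$\frac{\mathbb E(\operatorname{Var}(C\mid T))}{\nu_h^2}\ge\left(1-\frac1\mu\right)^2\left(1+\frac{\sigma^2}{\mu^2}\right)^h-(1+s).$$
For SE with $B\ge hs$, the same ratio is at most $ehs$. For fixed $\mathbf p$ with $\sigma>0$, this recovers the exponential variance reduction of [12, Corollary 4.9].

### 4.1. FPRAS for almost all trees

An FPRAS for $|T|$ takes $\varepsilon\in(0,1)$ and returns, with probability at least $3/4$, a value within $\varepsilon|T|$ of $|T|$. It must run in time polynomial in $h$ and $1/\varepsilon$, given a routine that lists the children of a node. The squared coefficient of variation of SE on $T$ is
$$\mathrm{CV}^2(T)=\frac{\operatorname{Var}(C_{\rm SE}\mid T)}{|T|^2}.$$

By Chebyshev's inequality, the average of $N\ge4\,\mathrm{CV}^2(T)/\varepsilon^2$ independent runs on $T$ has the required accuracy. A run whose budget never exceeds $\bar B$ lists at most $hk\bar B$ children, and its weights are products of at most $h$ ratios of integers bounded by $k\bar B$. So if $k$ and $\bar B$ are polynomially bounded in $h$, SE is an FPRAS on any class of trees on which $\mathrm{CV}^2$ is polynomially bounded.

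The vector $\mathbf p$ may now depend on $h$. "Almost all trees" means a set of trees whose probability tends to $1$ as $h\to\infty$.

**THEOREM 4.4 (FPRAS for almost all trees).** *Let $T$ be drawn from $\mathcal F^h_{\mathbf p}$, where $\mu>1$. Suppose that, for some positive polynomial $P$,*
$$\lim_{h\to\infty}\mathbb P\big(|T|<\nu_h/P(h)\big)=0. \tag{4.5}$$
*Then SE with budget at least $B$, where $B\ge hs$, satisfies*
$$\lim_{h\to\infty}\mathbb P\big(\mathrm{CV}^2(T)\le eh^2sP(h)^2\big)=1.$$
*If $k$ and $1/(\mu-1)$ are polynomially bounded in $h$, then SE is an FPRAS for almost all trees, both with the constant budget $\max\{1,\lceil hs\rceil\}$ and with the budget of [12].*

*Proof.* By (4.4) and Markov's inequality, $\operatorname{Var}(C_{\rm SE}\mid T)\le eh^2s\,\nu_h^2$ with probability at least $1-1/h$. Together with (4.5), this proves the first claim.

Since $\sigma^2\le k\mu$, we have $s\le k/(\mu-1)$. Under the additional hypothesis, the bound on $\mathrm{CV}^2$ and the constant budget are therefore polynomially bounded. So is the budget of [12], by Lemma A.1. $\square$

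This contains [12, Theorem 4.10], which assumes (4.5) and that $\mu-1$ exceeds a positive constant. The polynomial bound on $k$ is automatic for fixed $\mathbf p$. For varying $\mathbf p$ it is implicit in [12], whose bounds on the budget and on $\mathrm{CV}^2$ involve $k$.

### 4.2. Removing the size condition

The proof of the theorem of [12] is now complete, and this subsection strengthens it. Condition (4.5) fails for every fixed $\mathbf p$ with $p_0>0$, since the root is then a leaf with probability $p_0$. We can dispense with the condition by starting Lemma 4.3 at the first level that has more than $B$ nodes.

**THEOREM 4.5 (FPRAS without the size condition).** *Let $T$ be drawn from $\mathcal F^h_{\mathbf p}$, where $\mu>1$, and run SE with budget at least $B$, where $B\ge hs$. Then, for every $x>0$,*
$$\mathbb P\big(\mathrm{CV}^2(T)>x\big)\le\frac4h+\frac7x.$$
*In particular, if $k$ and $1/(\mu-1)$ are polynomially bounded in $h$, the FPRAS conclusion of Theorem 4.4 holds without (4.5).*

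*Proof.* If no level has more than $B$ nodes, SE is exact. Otherwise let $t\ge1$ be the first such level. For the rest of the argument, condition on $t$ and on the tree down to level $t$. Put $n=R_t>B$ and $M=n\nu_{h-t}$.

We have $Z_m=R_m$ for $m\le t$. Also $W_t\le n/B$, so $\Phi_t\le(1+s/B)n^2$. For $t\le m\le h$, Lemma 4.3 gives
$$\mathbb E(Z_m^2)\le\left(1+\frac sB\right)^{m-t+1}n^2\mu^{2(m-t)}\le e\,n^2\mu^{2(m-t)},$$
while $\mathbb E(R_m^2)\ge(\mathbb E R_m)^2=n^2\mu^{2(m-t)}$. Subtracting and applying the triangle inequality as before, we obtain
$$\mathbb E\big(\operatorname{Var}(C_{\rm SE}\mid T)\big)\le(e-1)M^2.$$
By Markov's inequality, $\operatorname{Var}(C_{\rm SE}\mid T)>xM^2/4$ has probability at most $4(e-1)/x<7/x$.

The nodes at levels $t,\dots,h$ form $n$ independent trees from $\mathcal F_{\mathbf p}^{h-t}$. By (4.2), the size of level $j$ of one such tree has variance at most $s\mu^{2j}$. By the triangle inequality, the size of that tree has variance at most $s\nu_{h-t}^2$. The total size of the $n$ trees thus has mean $M$ and variance at most $sM^2/n\le M^2/h$. By Chebyshev's inequality, $|T|<M/2$ has probability at most $4/h$.

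Outside these two events, $\mathrm{CV}^2(T)\le x$. Averaging over the conditioning proves the bound. For the last claim, take $x=h$. $\square$

## 5. Concluding remarks

The analysis of SE on supercritical random trees reduces to one observation: the weight increases only when the sample is full. The function $\Phi_m$ turns this into a variance bound, with no separate treatment of runs in which the sample shrinks or dies out. The inequalities of Theorems 4.2 and 4.5 use only the mean and variance of the offspring distribution, so they also hold for unbounded distributions with $\mu>1$ and finite variance. The bound $k$ on the degrees serves only to obtain a polynomial running time and to compare budgets. It would be interesting to find a similar function for trees in which the degrees of related nodes are dependent.

## Appendix

The budget of [12, Theorem 4.5] is the size of the first level of $T$ with at least $B'$ nodes, where
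$$B'=\max\left\{1,\ \left\lceil\frac{hk^2L}{2(\mu-1)^2}\right\rceil,\ \left\lceil\frac{h\sigma^2}{\mu^2}\right\rceil\right\},\qquad L=\ln\left(2h(\sigma^2+\mu^2)\frac{\sigma^2\mu}{(\mu-1)^3}\right).$$
We have added the entry $1$, which matters only when $\sigma=0$. In that case we read $B'=1$.

**LEMMA A.1 (Comparison of budgets).** *For $\mu>1$ we have $B'\ge hs$, and the budget of [12] lies between $B'$ and $kB'$. It is polynomially bounded in $h$ whenever $k$ and $1/(\mu-1)$ are.*

*Proof.* The first claim is clear if $hs\le1$. If $hs>1$, the argument of the logarithm equals $2hs(\sigma^2+\mu^2)\mu^2/(\mu-1)^2>2$, so $L>1/2$. A random variable with values in $[0,k]$ has variance at most $k^2/4$. Hence
$$B'\ge\frac{hk^2}{4(\mu-1)^2}\ge\frac{h\sigma^2}{(\mu-1)^2}\ge hs.$$
The first level with at least $B'$ nodes is either the root or follows a level with fewer than $B'$ nodes, so its size is at most $kB'$. The last claim follows from the formula for $B'$, since $\mu,\sigma\le k$. $\square$

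## REFERENCES

[1] K. B. Athreya and P. E. Ney, *Branching Processes*, Springer, 1972.

[2] A. R. Balasubramanian, M. H. Khoshechin Jorshari, R. Majumdar, U. Mathur, and M. Zhang, *State space estimation for DPOR-based model checkers*, Proc. ACM Program. Lang., 10 (PLDI) (2026), Article 213.

[3] F. Cérou, P. Del Moral, and A. Guyader, *A nonasymptotic theorem for unnormalized Feynman–Kac particle models*, Ann. Inst. Henri Poincaré Probab. Stat., 47 (2011), pp. 629–649.

[4] P. C. Chen, *Heuristic sampling: A method for predicting the performance of tree searching programs*, SIAM J. Comput., 21 (1992), pp. 295–315.

[5] D. G. Horvitz and D. J. Thompson, *A generalization of sampling without replacement from a finite universe*, J. Amer. Statist. Assoc., 47 (1952), pp. 663–685.

[6] A. Jensen, *Stochastic enumeration with importance sampling*, arXiv:1902.01698.

[7] D. E. Knuth, *Estimating the efficiency of backtrack programs*, Math. Comp., 29 (1975), pp. 121–136.

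[8] P. W. Purdom, *Tree size by partial backtracking*, SIAM J. Comput., 7 (1978), pp. 481–491.

[9] L. E. Rasmussen, *Approximately counting cliques*, Random Structures Algorithms, 11 (1997), pp. 395–411.

[10] G. Rote, *Estimating the number of nodes and paths in a DAG by following a random path*, arXiv:2610.38586, 2026.

[11] R. Y. Rubinstein, *Stochastic enumeration method for counting NP-hard problems*, Methodol. Comput. Appl. Probab., 15 (2013), pp. 249–291.

[12] R. Vaisman and D. P. Kroese, *Stochastic enumeration method for counting trees*, Methodol. Comput. Appl. Probab., 19 (2017), pp. 31–73, doi:10.1007/s11009-015-9457-4. Statement numbers refer to the preprint version.

[13] A. Vatsa and W. Eiers, *A simple unbiased estimator for #CFG and #DNNF*, arXiv:2612.23540, 2026.
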